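# A Seniority Rule for the Semismooth Predictor Corrector Method Outside the Feasible Set of Linear MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model predictive controller is undefined where its optimal control problem is infeasible, but its implementation by the semismooth predictor-corrector method keeps producing inputs there. This paper studies those inputs for linear plants with polyhedral constraints and strictly convex quadratic costs. At a fixed state, whenever the primal iterates converge, their limit minimizes the constraint violations lexicographically. The order is set by the history of the optimizer: among the violated constraints, those violated longest come first. Conversely, the lexicographic solution of every ordering attracts an open set of initial guesses at a quadratic rate. Neither result needs a constraint qualification. If each constraint has its own Fischer-Burmeister exponent, the only possible limit is the one prescribed by the order of the exponents. Beyond a nondegenerate facet of the feasible set, one published predictor tracks with zero gain, while the other, with one corrector per sample, admits no input-to-state bound. In an example, an arbitrarily small change of the stored multipliers decides whether the closed loop recovers from large disturbances.

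## I. Introduction

Model predictive control (MPC) computes its input by solving an optimal control problem (OCP) at the measured state. When there is no time to finish this computation, one can carry a primal-dual estimate from sample to sample and improve it by a fixed number of iterations. The optimizer then becomes a dynamic compensator with a state of its own.

Liao-McPherson, Nicotra and Kolmanovsky [1] built such a compensator from the semismooth predictor-corrector (SSPC) method [2]. It applies full Newton steps to the Fischer-Burmeister (FB) form [3] of the optimality conditions. They studied the loop through input-to-state stability (ISS) on the set Γ of states at which the OCP is feasible. Later analyses of plant-optimizer systems [4], [5] and of perturbed Newton methods [6] also measure the distance to a solution of the optimality conditions, and so need one to exist.

However, a disturbance or an inaccurate input can move the state out of Γ. The simulation with one corrector in [1] already violates its constraints. Outside Γ the ideal law is undefined, while the Newton systems remain solvable. We ask which constraints the compensator then gives up.

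For several other algorithms the infeasible case is understood. The augmented Lagrangian method solves the problem obtained from the smallest Euclidean shift of the constraints [7]. Differences of ADMM iterates converge to an infeasibility certificate [8]. FBstab [9] obtains certificates from an outer proximal loop, so its Newton method sees only solvable subproblems. Penalty SQP methods can converge quadratically to a stationary point of a violation measure chosen beforehand [10].

In control, infeasibility is usually handled by softening the constraints [11], or by ranking them and minimizing their violations one after another [12], [13]. It is classical that widely separated weights reproduce such a ranking [14], [15]. We find that the unmodified SSPC method generates separated weights by itself, and that their order records its past.

This paper makes four contributions for linear-quadratic MPC. First, at a fixed state, every limit of a convergent primal sequence is a lexicographic solution ordered by seniority. Second, the solution of every ordering is an attractor, so every member of a minimal infeasible subsystem, even an actuator bound, is sacrificed from an open set of guesses. Attractors at nondegenerate vertices with one violated constraint persist in nonlinear problems. Third, distinct FB exponents replace seniority by a designed priority. Finally, we analyze both predictors at a nondegenerate facet of Γ and show that they behave very differently beyond it.

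Convergence from arbitrary admissible guesses is proved only under a sign condition on the data. All results concern exact arithmetic, without line search or regularization.

## II. Problem Setting and Control Strategy

Consider a linear plant with polyhedral constraints and a quadratic cost. After the predicted states are eliminated, the OCP is

$$\min_{w\in\mathbb R^n}\ J(w,x)=\tfrac12w^THw+c(x)^Tw\quad\text{s.t.}\quad h(w,x)=Gw-b(x)\le0, \tag{1}$$

where $w$ is the input sequence and $G$ has rows $G_1,\dots,G_q$. Let Γ be the set of $x$ for which (1) is feasible. We omit $x$ when it is fixed.

**Assumption 1.** $H$ is symmetric positive definite, and $b,c$ are affine.

This assumption holds everywhere except in Theorem 5. Nothing is assumed about $G$.

Give each constraint an exponent $p_i\ge2$, and use the generalized FB function [16]

$$\psi_p(s,v)=s+v-(|s|^p+|v|^p)^{1/p}.$$

The method of [1] has all $p_i=2$. With $z=(w,v)$, the optimality conditions are the equations

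$$F(z,x)=\begin{bmatrix}Hw+c(x)+G^Tv\\ \big(\psi_{p_i}(-h_i(w,x),v_i)\big)_{i=1}^q\end{bmatrix}=0 .$$

The Jacobians $F_z,F_x$ are formed with $(\nu_i,\mu_i)=\nabla\psi_{p_i}(-h_i,v_i)\ge0$. If $h_i=v_i=0$ we take $\nu_i=\mu_i>0$, as in [1].

At sample $k$ the method computes a prediction $\tilde z$ from

$$F_z\,(\tilde z-z_{k-1})+F_x\,(x_k-x_{k-1})=-\tau F, \tag{2}$$

with $F,F_z,F_x$ evaluated at $(z_{k-1},x_{k-1})$. It then takes $\ell\ge1$ corrector steps $z\mapsto z-F_z^{-1}F$ at $x_k$. The result is $z_k$, and the first block of $w_k$ is applied to the plant.

We call (2) the *tangent predictor* if $\tau=0$, as in [1]. We call it the *residual predictor* if $\tau=1$, as in [2], where it is combined with the minimum function.

A point $z$ is *admissible* at $x$ if no constraint has $h_i=0<v_i$. Then every $\mu_i$ is positive, and we call $\omega_i=\nu_i/\mu_i$ the *weights* of $z$.

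Section III collects background material, and Section IV reduces the method to a recursion for the weights. Section V classifies its limits at a fixed state. Section VI lets the state move, and Section VII contains examples.

## III. Background

**Definition 1.** A *hierarchy* is an ordered partition of the constraints into levels. For a level $L$ put $\phi_L(w)=\sum_{i\in L}\max(h_i(w),0)^2$. Minimize these functions in turn, each over the minimizers of the preceding one, and minimize $J$ last. The result is the *lexicographic solution*. If the levels are single constraints in an order $\pi$, it is denoted by $w_\pi$.

Each stage minimizes the norm of a slack vector over a polyhedron. The minimum is therefore attained, and all minimizers have the same violations $\max(h_i,0)$, $i\in L$. The lexicographic solution is unique, and for $x\in\Gamma$ it solves (1). A level with optimal value zero can be split into single constraints without changing the solution.

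For $\omega\in[0,\infty)^q$ define $Z(\omega,x)=(w,v)$ by

$$w=\arg\min_w\Big\{J+\tfrac12\sum_i\omega_ih_i^2\Big\},\qquad v_i=\omega_ih_i(w,x). \tag{3}$$

Note that $Hw+c+G^Tv=0$. Writing $H=R^TR$ makes (3) a weighted least squares problem. Its matrix is $\mathsf A=[R;G]$, its right-hand side is $\mathsf b=[-R^{-T}c;\,b]$, and the rows of $R$ have weight one. A *basis* is a set of $n$ linearly independent rows of $\mathsf A$.

**Theorem 1** ([17]). *The minimizer in (3) is the convex combination of the points $\mathsf A_{\mathcal B}^{-1}\mathsf b_{\mathcal B}$, over all bases $\mathcal B$, whose coefficients are proportional to $\det(\mathsf A_{\mathcal B})^2$ times the product of the weights in $\mathcal B$.*

Zero weights are covered by continuity.

## IV. The SSPC Method as a Reweighting Scheme

For $t\ge0$ let $\rho=t^p/(1+t^p)$ and $\kappa=1-1/p$, and define

$$\Phi_p(t)=\frac{1+(1-\rho)^\kappa}{1-\rho^\kappa},\qquad \Psi_p(t)=\frac{1-(1-\rho)^\kappa}{1+\rho^\kappa}.$$

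**Lemma 1.** *Let $z$ be admissible at $x$, with weights $\omega$. A corrector step gives $Z(\omega,x)$. For a new state $x'$, the residual predictor gives $Z(\omega,x')$, and the tangent predictor gives $z+Z(\omega,x')-Z(\omega,x)$. Every point $(w,v)=Z(\omega,x)$ is admissible at $x$, and its weights are*

$$\omega_i^+=\begin{cases}\Phi_{p_i}(\omega_i),&h_i(w,x)>0,\\ 1,&h_i(w,x)=0,\\ \Psi_{p_i}(\omega_i),&h_i(w,x)<0.\end{cases} \tag{4}$$

*Proof.* By homogeneity, $\psi_{p_i}(-h_i,v_i)=\mu_iv_i-\nu_ih_i$. The linearization of $F$ at $(z,x)$ therefore vanishes at $(z',x')$ exactly when

$$Hw'+c(x')+G^Tv'=0,\qquad \mu_iv_i'=\nu_ih_i(w',x'). \tag{5}$$

The unique solution is $Z(\omega,x')$. Subtracting (5) at $x$ from (5) at $x'$ gives (2) with $\tau=0$. At $Z(\omega,x)$ we have $(-h_i,v_i)=h_i\,(-1,\omega_i)$. This proves admissibility, and evaluating $\nabla\psi_{p_i}$ there gives (4). ∎

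A *run* is a sequence $(w^{(m)},v^{(m)})=Z(\omega^{(m)},x^{(m)})$, $m\ge1$, whose weights start from those of an admissible guess and follow (4). With the residual predictor, SSPC is a run with $\ell+1$ terms per sample. At a fixed state the tangent predictor does nothing, so both variants generate runs.

The next lemma is proved in the appendix.

**Lemma 2.** *The maps $\Phi_p$ and $\Psi_p$ have positive derivatives on $(0,\infty)$, and*

$$\max\{2,1+t^p\}\le\Phi_p(t)\le4(1+t^p),\qquad \Psi_p(t)\le\min\{\tfrac12,t^p\}.$$

*Moreover, $t\Phi_p'(t)/\Phi_p(t)\to p$ as $t\to\infty$.*

Thus a weight grows doubly exponentially while its constraint is violated, and one iterate that satisfies the constraint cuts it to at most one.

**Lemma 3 (Seniority).** *Along any run the following hold.*

*(a) If $h_i<0$ for all large $m$, then $\omega_i^{(m)}\to0$.*

*(b) If $h_i>0$ for all large $m$, then $\omega_i^{(m)}\to\infty$, and $\omega_j^{(m)}/\omega_i^{(m)}\to0$ whenever $p_j<p_i$.*

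*(c) Let $p_i=p_j$ and $h_i,h_j>0$ for all large $m$. Either the two weights are eventually equal, or their ratio tends to $0$ or $\infty$. If the final uninterrupted violation of $i$ began before that of $j$, then $\omega_j^{(m)}/\omega_i^{(m)}\to0$.*

*Proof.* Part (a) follows from the bound on $\Psi_p$. In (b), Lemma 2 gives $\log\omega_i^{(m)}\ge C_1p_i^m$ for large $m$, and $\omega_j^{(m)}\le\exp(C_2p_j^m)$ for all $m$, with $C_1,C_2>0$.

In (c), both weights are eventually updated by the same increasing map, so their order stops changing. Once they are large, each step multiplies the difference of their logarithms by at least $3/2$. The last iterate that satisfies $j$ but not $i$ produces $\omega_i\ge2>\omega_j$, which proves the final claim. ∎

**Theorem 2.** *There is a constant $C$ such that every run satisfies $\|w^{(m)}\|\le C(1+\|x^{(m)}\|)$. At a fixed state, feasible or not, $w^{(m)}$ converges if the sign of each $h_i(w^{(m)})$ is eventually constant. This is the case for every admissible guess if $M=GH^{-1}G^T$ has no positive off-diagonal entry.*

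*Proof.* The bound follows from Theorem 1.

Suppose that the signs settle. In a basis, a row whose weight tends to zero can be exchanged for a row of $R$. The coefficient of such a basis in Theorem 1 therefore tends to zero. By Lemma 3, any two of the remaining weights are eventually equal or have a ratio tending to $0$ or $\infty$. So the coefficient also tends to zero for any basis in which a row can be exchanged for an eventually heavier one. All other bases have maximum weight in the row matroid, and hence the same sorted list of weights [18]. Their coefficients have constant ratios, so $w^{(m)}$ converges.

For the last claim put $\Omega=\operatorname{diag}\omega^{(m+1)}$. Since $h(w^{(m+1)})-h(w^{(m)})=-M(v^{(m+1)}-v^{(m)})$,

$$(\mathrm{Id}+\Omega M)(v^{(m+1)}-v^{(m)})=\operatorname{diag}(\omega^{(m+1)}-\omega^{(m)})\,h(w^{(m)})\ge0,$$

where we used $\Psi_p(t)\le t\le\Phi_p(t)$. The matrix on the left has nonpositive off-diagonal entries and real eigenvalues at least one. It is therefore a nonsingular M-matrix, with a nonnegative inverse, and $v^{(m)}$ is nondecreasing.

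If $\omega_i^{(m)}$ is always zero, then $h_i$ is always negative. Otherwise the weight is eventually positive, and $h_i(w^{(m)})$ has the sign of the monotone sequence $v_i^{(m)}$. ∎

**Remark 1.** The last argument adapts the classical monotone convergence proof for M-matrices; see [19] for the minimum function. Full Newton steps on complementarity problems can cycle [20], and we do not claim convergence for all data and guesses.

## V. Limit Properties of the SSPC Method

We first fix the state and identify the possible limits. The obstacle is that an active constraint may be released infinitely often, each time with a very large negative multiplier. A counting argument avoids these iterates.

**Lemma 4.** *If $w^{(m)}\to w^\infty$ at a fixed state, then along some subsequence $\min(v_i^{(m)},0)\to0$ for all $i$.*

*Proof.* Call $m>q$ a release time of $i$ if $h_i(w^{(m)})<0$ and the preceding $q$ iterates all violate $i$. Two release times of one constraint differ by at least $q+1$. Among any $q+1$ consecutive times, one is therefore a release time of no constraint. Keep these times.

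Suppose $v_i^{(m)}<0$ at a kept time. One of the preceding $q$ iterates satisfied $i$, so $\omega_i^{(m)}$ is at most the $q$-fold iterate of $\Phi_{p_i}$ at $1$. If $h_i(w^\infty)=0$, the claim now follows from $v_i=\omega_ih_i$. If $h_i(w^\infty)\ne0$, it follows from Lemma 3. ∎

**Definition 2.** The *seniority hierarchy* of a run with $w^{(m)}\to w^\infty$ sorts the constraints by decreasing exponent. Within each exponent, the constraints satisfied at $w^\infty$ form the first level. The violated ones follow in order of decreasing eventual weight, with equal weights sharing a level.

**Theorem 3.** *Fix any state. If $w^{(m)}\to w^\infty$, then $w^\infty$ is the lexicographic solution of the seniority hierarchy. For almost every admissible guess whose primal iterates converge, no two violated constraints share a level, so that $w^\infty=w_\pi$ for some order $\pi$.*

*Proof.* Let $w^*$ be the lexicographic solution, and suppose $\delta=w^*-w^\infty\ne0$. Stationarity in (3) gives

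$$\nabla J(w^{(m)})^T\delta+\sum_iv_i^{(m)}G_i\delta=0. \tag{6}$$

Let $L$ be the first level with $\phi_L(w^*)<\phi_L(w^\infty)$. If there is none, regard all levels as preceding $L$.

On the levels before $L$ both points are minimizers, so they have the same violations. For a constraint $i$ on such a level there are three cases:

- If $h_i(w^\infty)>0$, then $G_i\delta=0$.
- If $h_i(w^\infty)=0$, then $G_i\delta\le0$.
- If $h_i(w^\infty)<0$, then $v_i^{(m)}\to0$.

Along the subsequence of Lemma 4, these levels contribute at most $o(1)$ to (6). If $L$ does not exist, then $J(w^*)<J(w^\infty)$. Convexity gives $\nabla J(w^\infty)^T\delta<0$, which contradicts (6).

Otherwise $L$ consists of violated constraints with a common weight $\omega_L^{(m)}\to\infty$. By Lemma 3, all weights on later levels are $o(\omega_L^{(m)})$. Dividing (6) by $\omega_L^{(m)}$ and passing to the limit gives

$$\tfrac12\nabla\phi_L(w^\infty)^T\delta=\sum_{i\in L}h_i(w^\infty)G_i\delta\ge0 .$$

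By convexity, this contradicts $\phi_L(w^*)<\phi_L(w^\infty)$.

For the second claim, note that the value of $h_i$ at (3) is a rational function of $\omega$. Constraints for which it vanishes identically are never violated and do not affect $w$, so we delete them.

For each finite history of nonzero signs, $\omega^{(1)}\mapsto\omega^{(m)}$ is a diffeomorphism of the positive orthant onto its image. Hence only a null set of $\omega^{(1)}$ ever produces a zero sign. The maps $\Phi_p,\Psi_p$ are injective and have disjoint ranges. Outside that null set, distinct weights with the same exponent therefore stay distinct.

Finally, for almost every primal guess, $\omega_i^{(1)}$ is a nonconstant analytic function of the guess for $v_i$ on each open half-line. The exceptional guesses thus form a null set. ∎

Definition 2 now gives a design rule.

**Corollary 1.** *Suppose $w^{(m)}\to w^\infty$ at a fixed state. If the constraints with the largest exponent are consistent, then $w^\infty$ satisfies them. If all exponents are distinct, then $w^\infty=w_\pi$, where $\pi$ sorts the constraints by decreasing exponent.*

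The diverging multipliers identify the conflict.

**Corollary 2.** *Suppose $x\notin\Gamma$, $w^{(m)}\to w^\infty$, and the rows active at $w^\infty$ are linearly independent. Suppose also that the first violated level is a single constraint $j$. Then $v^{(m)}/v_j^{(m)}\to y\ge0$, with $G^Ty=0$ and $b^Ty<0$. The support of $y$ is a minimal infeasible subsystem, and $\omega_j^{(m)}/\omega_i^{(m)}\to0$ for each of its other members $i$.*

*Proof.* By Lemma 3, $v_j\to\infty$, and $v_i/v_j\to0$ for every $i\ne j$ that is not active. Divide $\nabla J+G^Tv=0$ by $v_j$. Independence shows that the active components converge, and Lemma 4 shows that their limits are nonnegative. Also $-b^Ty=y^Th(w^\infty)=h_j(w^\infty)>0$.

Up to scale, $y$ is the only linear dependence among the rows in its support. Every proper subset is thus independent, and hence consistent (cf. [21]). Lastly, $\omega_j/\omega_i=(v_j/v_i)(h_i/h_j)\to0$. ∎

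Within this conflict, therefore, the constraint that is given up is the most junior one.

We now turn to the converse of Theorem 3.

**Definition 3.** A *configuration* is a partition $(B,D,I,V)$ of the constraints, with $V=(j_1,\dots,j_r)$ ordered, such that $G_B$ has full row rank and

$$G_j=-\sum_{i\in B}\alpha_{ij}G_i,\qquad j\in V.$$

Define affine functions $\bar w(x),\lambda(x)$ by $H\bar w+c+G_B^T\lambda=0$ and $h_B(\bar w,x)=0$.

- The configuration is *valid* at $x$ if $h_D=0$, $h_I<0$ and $h_V>0$ at $\bar w(x)$, and each vector $(\alpha_{ij_1},\dots,\alpha_{ij_r},\lambda_i(x))$, $i\in B$, has a positive first nonzero entry.
- It is *compatible* if $p_{j_1}\ge\dots\ge p_{j_r}$, $p_i\ge p_j$ whenever $\alpha_{ij}\ne0$, and $p_i=2$ on $D$.

**Lemma 5.** *For every $x$ and $\pi$ there is a configuration valid at $x$, with $V$ ordered by $\pi$, such that $\bar w(x)=w_\pi$.*

*Proof.* Let $A$, $I$ and $V$ be the active, strictly satisfied and violated constraints at $w_\pi$. If $G_A\delta\le0$, the first nonzero entry of

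$$(G_{j_1}\delta,\dots,G_{j_r}\delta,\nabla J(w_\pi)^T\delta)$$

cannot be negative, since a short step along $\delta$ would improve on $w_\pi$. The cone $\{G_A\delta\le0\}$ is finitely generated. For all large $t$, the vector

$$g(t)=\nabla J(w_\pi)+\sum_{s=1}^rt^{r+1-s}G_{j_s}^T$$

therefore satisfies $g(t)^T\delta\ge0$ on this cone.

By the theorems of Farkas and Carathéodory, $-g(t)$ is a combination with positive coefficients of independent rows indexed by some $B\subseteq A$. One set $B$ occurs for an unbounded set of $t$. All coefficients of the polynomial $g$ then lie in the range of $G_B^T$, which defines $\alpha$ and $\lambda$. Each polynomial $\sum_s\alpha_{ij_s}t^{r+1-s}+\lambda_i$ is positive for arbitrarily large $t$, so its leading coefficient is positive. Take $D=A\setminus B$. ∎

We call $w_\pi$ *nondegenerate* if one can take $D=\emptyset$. This holds for almost every $b$, because $\bar w$ does not depend on $b_D$.

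The separation of the weights is measured by

$$\eta_0=\max\{\omega_i\ (i\in I),\ \ 1/\omega_i\ (i\in B),\ \ \omega_j/\omega_i\ (\alpha_{ij}\ne0)\},$$

$$\eta=(1+\max_{i\in D}\omega_i)^2\,\eta_0,\qquad \sigma=\max\{\omega_{j_2}/\omega_{j_1},\dots,\omega_{j_r}/\omega_{j_{r-1}},1/\omega_{j_r}\},$$

where empty maxima are zero. The next lemma allows the state to move, as Section VI requires.

**Lemma 6.** *Fix a configuration and a compact set $K$ on which $h_D(\bar w(x),x)=0$. There are $C,\varepsilon>0$ with the following properties.*

*(a) If $x\in K$ and $\eta(\omega)\le\varepsilon$, then $(w,v)=Z(\omega,x)$ satisfies*

$$\|w-\bar w(x)\|+\|v_B-\lambda(x)-\alpha v_V\|\le C\eta(\omega).$$

*(b) Let the configuration be compatible and valid on $K$. Every run with states in $K$ and $\eta(\omega^{(1)}),\sigma(\omega^{(1)})\le\varepsilon$ has $h_{B\cup V}>0>h_I$ at all iterates, and $\eta(\omega^{(m)})\le\min\{\varepsilon,2^{-2^m}\}$. If $\alpha\ge0$ and $\lambda>0$ on $K$, the condition on $\sigma$ can be omitted.*

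*Proof.* (a) Put $e=w-\bar w$, $y=v_B-\lambda-\alpha v_V$, $\Omega=\operatorname{diag}\omega$ and $d=\max_D\omega_i$. The optimality conditions of (3) become

$$\begin{bmatrix}H+G_D^T\Omega_DG_D&G_B^T\\G_B&0\end{bmatrix}\begin{bmatrix}e\\y\end{bmatrix}=\begin{bmatrix}-G_I^T\Omega_Ih_I(w)\\ \Omega_B^{-1}\big(y+\lambda+\alpha\Omega_Vh_V(w)\big)\end{bmatrix}.$$

The right side is $O(\eta_0)(1+\|(e,y)\|)$, uniformly on $K$. The upper left block is at least $H$ and has norm $O(1+d)$. Solving for $e$ by the null space method, and then for $y$, shows that the inverse matrix has norm $O((1+d)^2)$. Hence $\|(e,y)\|\le O(\eta)(1+\|(e,y)\|)$, which proves (a).

(b) Suppose $\eta,\sigma\le\varepsilon$, with $\varepsilon$ small. By (a), the entries of $h_V$ and $-h_I$ lie between positive constants, and

$$v_i=\sum_{j\in V}\alpha_{ij}\omega_jh_j+\lambda_i+O(\eta),\qquad i\in B.$$

If row $i$ of $\alpha$ vanishes, then $\lambda_i$ has a positive minimum on $K$. Otherwise the first nonzero term is positive, and the remaining terms are $O(\sigma)$ times that term. In both cases $v_i>0$, so $h_i>0$. If $\alpha\ge0$ and $\lambda>0$, this conclusion needs no bound on $\sigma$.

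The weights on $B\cup V$ are therefore updated by $\Phi$, and those on $I$ by $\Psi$. If $p_i\ge p_j$ and $\omega_i\ge\max(1,\omega_j)$, Lemma 2 gives

$$\Phi_{p_j}(\omega_j)/\Phi_{p_i}(\omega_i)\le4\omega_i^{-2}+4(\omega_j/\omega_i)^2 .$$

With the other bounds of that lemma, this yields $\eta_0^+\le8\eta_0^2$ and $\sigma^+\le8\sigma^2$. Whatever the signs on $D$, we have $1+d^+\le5(1+d)^2$. Thus $\eta^+\le200\eta^2$, and (b) follows by induction for $\varepsilon\le1/800$. ∎

**Theorem 4.** *Fix any state and any order $\pi$. Suppose that either*

*(a) all $p_i=2$, or*

*(b) the exponents are nonincreasing along $\pi$ and $w_\pi$ is nondegenerate.*

*Then $\|w^{(m)}-w_\pi\|\le C\,2^{-2^m}$ for all guesses in a nonempty open set.*

*Proof.* Take the configuration of Lemma 5, with $D=\emptyset$ in case (b). In case (a) it is compatible.

In case (b), fix $i\in B$ with a nonzero row of $\alpha$. Let $j$ be the first member of $V$ with $\alpha_{ij}\ne0$, so that $\alpha_{ij}>0$. A short step that raises $h_i$ and fixes the other active constraints lowers $h_j$, and leaves the earlier violations unchanged. Hence $i$ precedes $j$, and all later members of $V$, in $\pi$. This proves compatibility.

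Choose a primal guess near $w_\pi$ with $h_{B\cup V}>0>h_I$, which is possible because $G_B$ has full row rank. Take $v_I=0$ and $v_i=-1$ on $D$. Then $\omega_I=0$, and $\omega_i\le2$ on $D$.

On $B\cup V$ the weight $\Phi_{p_i}(v_i/h_i)$ can be given any value in $[2,\infty)$. Take $\omega_{j_s}=t^{r+1-s}$, and $\omega_i=t^{r+1}$ on $B$. Then $\eta\le9/t$ and $\sigma\le1/t$. The weights are continuous near this guess, so for large $t$ Lemma 6 applies on a neighbourhood of it. ∎

For the FB function, Theorems 3 and 4 give an exact description: **the points that attract a set of guesses of positive measure are precisely the points $w_\pi$.**

**Remark 2.** Let $j$ belong to a minimal infeasible subsystem. If $\pi$ lists the other members first, then $w_\pi$ violates $j$. Positive rescaling of the constraints does not change any $w_\pi$. So with the FB function, no fixed scaling protects such a constraint from all guesses. Corollary 1 shows that a larger exponent does protect it in every convergent run, provided the protected constraints are consistent.

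The phenomenon also occurs in the nonlinear setting of [1].

**Theorem 5.** *Apply the FB corrector, with the exact Hessian, to $\min\{J(w):g(w)=0,\ h(w)\le0\}$ with $\mathcal C^2$ data. Let $g(\bar w)=0$, let $B$ be the active set at $\bar w$, and let $j$ be the only violated constraint. Suppose that $E=[\nabla g;\nabla h_B]$ is square and invertible at $\bar w$. Suppose also that $\nabla h_j=-a^TE$ there, with the entries of $a$ on $B$ positive. Then the primal iterates converge Q-quadratically to $\bar w$ from a nonempty open set of guesses.*

*Proof.* Let $\zeta$ denote the equality multipliers and $I$ the strictly satisfied constraints. Fix a bounded neighbourhood $\mathcal N$ of $a$ on which the entries on $B$ stay away from zero. Put $e=w-\bar w$, and consider points with $v_j>0$, $(\zeta,v_B)/v_j\in\mathcal N$ and

$$\epsilon=\max\{\|e\|,\,1/v_j,\,\|v_I\|\}$$

small. At these points $\omega_j$ is of exact order $v_j^2$, $\omega_I=O(\epsilon^2)$, and $\mu_i/\nu_i=O(\|e\|^2/v_j^2)$ on $B$. The Hessian of the Lagrangian is $O(v_j)$.

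Let $d$ be the primal step and $y=(\zeta^+,v_B^+)/\omega_j$. As in (5), $\mu_iv_i^+=\nu_i(h_i+\nabla h_id)$. After the stationarity equation is divided by $\omega_j$, the Newton system reads

$$E^Ty+\nabla h_j^T(h_j+\nabla h_jd)=O(\epsilon)+O(\epsilon)\,d,$$

$$(g,h_B)+Ed=O(\|e\|^2)\,y .$$

This is an $O(\epsilon)$ perturbation of a nonsingular system whose solution is $d=0$, $y=h_j(\bar w)a$. Thus $d=O(\epsilon)$ and $y=h_j(\bar w)a+O(\epsilon)$. The second equation then gives $\|e+d\|=O(\|e\|^2)$.

Moreover, $v_j^+=\omega_j(h_j(\bar w)+O(\epsilon))$ and $v_I^+=O(\epsilon^2)$. Hence $\epsilon^+=O(\epsilon^2)$ and $(\zeta^+,v_B^+)/v_j^+\in\mathcal N$, and the argument repeats. ∎

## VI. ISS Properties Outside the Feasible Set

We return to (1), take all $p_i=2$, and let the state cross a nondegenerate facet of Γ in the following sense.

**Assumption 2.** There is a configuration with $D=\emptyset$, $V=(j)$, $\alpha\ge0$ and $\alpha\ne0$. The function $\gamma(x)=h_j(\bar w(x),x)$ takes both signs on

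$$\mathcal R=\{x:\lambda(x)>0,\ h_I(\bar w(x),x)<0\}.$$

Let $\mathcal R_-$ and $\mathcal R_+$ be the parts of $\mathcal R$ where $\gamma<0$ and $\gamma>0$. On $\mathcal R_-$, $\bar w(x)$ solves (1), with active set $B$. Since $h_j+\alpha^Th_B\equiv\gamma$, the set $\mathcal R_+$ lies outside Γ.

**Theorem 6.** *Let Assumption 2 hold, and use the residual predictor with any $\ell\ge1$. Let $x_0\in\mathcal R_-$, and let $K\subset\mathcal R_+$ be compact. If $z_0$ is admissible and close enough to the primal-dual solution at $x_0$, then every sequence $x_1,x_2,\dots$ in $K$ gives*

$$\|w_k-\bar w(x_k)\|\le C\,2^{-2^{(\ell+1)k}},\qquad k\ge1.$$

*Proof.* As $z_0$ approaches the solution, its weights tend to infinity on $B$ and to zero elsewhere. Hence $\eta\to0$. Apply Lemma 6, without the condition on $\sigma$, with $m=(\ell+1)k$. ∎

The compensator thus continues the last affine piece of the MPC law beyond Γ. The newcomer $j$ absorbs the whole violation, whatever its physical meaning. The state increments do not appear in the bound, so the gain from them to the primal error is zero on $K$.

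The next theorem shows how this accuracy is lost. Let $S=\{j\}\cup\{i\in B:\alpha_i>0\}$, and define the affine function

$$\hat w(x)=\arg\min\Big\{J+\tfrac14\sum_{i\in S}h_i^2\ :\ h_{B\setminus S}=0\Big\}.$$

**Theorem 7.** *Let Assumption 2 hold and $\ell\ge1$. Hold the state at $x'\in\mathcal R_+$ for $0\le k\le T$, starting from an admissible guess with sufficiently small $\eta$. Then move it to $x''\in\mathcal R$. Suppose that either*

*(a) the tangent predictor is used and $\gamma(x'')<\gamma(x')$, or*

*(b) the residual predictor is used and $\gamma(x'')<0$.*

*As $T\to\infty$, the first corrector iterate at sample $T+1$ has primal part tending to $\hat w(x'')$. Moreover, $\hat w\ne\bar w$ at every point of $\mathcal R$ where $\gamma\ge0$.*

*Proof.* Write $z_T=Z(\omega^-,x')$, and let $\omega$ be its weights. By Lemmas 2 and 6, as $T\to\infty$,

$$\eta(\omega^-)\to0,\quad \eta(\omega)\to0,\quad \omega_j\to\infty,\quad \omega_j^-/\omega_j\to0 .$$

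By Lemma 1, the prediction is $Z(\omega^-,x')+Z(\omega,x'')-Z(\omega,x')$ in case (a), and $Z(\omega,x'')$ in case (b). Applying Lemma 6(a) to each term gives

$$\tilde w\to\bar w(x''),\qquad \tilde v_I\to0,\qquad \tilde v_B-\alpha\tilde v_j\to\lambda(x'').$$

The ratio $\tilde v_j/\omega_j$ tends to $\gamma(x'')-\gamma(x')$ in case (a), and to $\gamma(x'')$ in case (b). Both limits are negative. Hence $\tilde v_i\to-\infty$ for every $i\in S$, while $h$ stays bounded.

It follows that $(\nu_i,\mu_i)$ tends to $(1,2)$ on $S$, to $(1,0)$ on $B\setminus S$, and to $(0,1)$ on $I$. The corrector system (5) therefore converges to the nonsingular optimality system of $\hat w(x'')$.

If $\hat w=\bar w$, that system and the independence of the rows of $G_B$ give $\lambda_i+\alpha_i\gamma/2=0$ for $i\in B\cap S$. This set is nonempty, so equality is impossible when $\lambda>0$ and $\gamma\ge0$. ∎

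**Corollary 3.** *In the setting of Theorem 7, with the tangent predictor and $\ell=1$, no estimate*

$$\|w_k-\bar w(x_k)\|\le\beta_k+\chi\Big(\sup_i\|x_{i+1}-x_i\|\Big),\qquad \beta_k\to0,\quad\chi\in\mathcal K,$$

*holds for all state sequences in a neighbourhood of $x'$.*

*Proof.* Let $T\to\infty$ in case (a), and then let $x''\to x'$. The estimate would give $\hat w(x')=\bar w(x')$. ∎

After a long enough stay outside Γ, an arbitrarily small move *toward* feasibility thus makes the tangent predictor release every constraint in the conflict at once. The residual predictor postpones this event until the state re-enters Γ.

## VII. Examples

**An integrator.** Let $x^+=x+u$, with horizon $N$, cost $\frac12\sum u_i^2$, bounds $u_i\ge-1$, and terminal constraint $x+\sum u_i\le0$. The problem is infeasible for $x>N$.

The off-diagonal entries of $M$ are $0$ or $-1$, so at a fixed state the primal iterates of every run converge. The $N+1$ constraint functions sum to $x-N$, and any $N$ of them can be made zero. There are therefore $N+1$ points $w_\pi$, each placing the whole deficit $x-N$ on one constraint.

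With the FB function each of them is an attractor, and almost every guess leads to one of them. One requests the input $u_0=-1-(x-N)$. By comparison, the least squares relaxation spreads the deficit evenly. With exponent $3$ on the input bounds and $2$ on the terminal constraint, every run converges to $u_0=\dots=u_{N-1}=-1$.

**A closed loop.** Consider the open-loop stable plant

$$x^+=\begin{bmatrix}0&2/3\\0&2/3\end{bmatrix}x+\begin{bmatrix}1\\-1\end{bmatrix}u .$$

Take horizon one, stage cost $\|x\|^2/72+u^2/4$, terminal cost $\|x\|^2/8$, and terminal set $\{x\le(1,1)\}$. The input $u=0$ satisfies the usual terminal invariance and decrease conditions.

Put $\gamma=[0\ \ 2/3]\,x-1$. Up to a term independent of $u$, the OCP is

$$\min\ \tfrac12u^2\quad\text{s.t.}\quad h_1=\gamma+u\le0,\quad h_2=\gamma-u\le0 .$$

It is feasible exactly when $\gamma\le0$. Let the optimizer hold an admissible guess with weights $\omega^{(1)}$, and let a disturbance move the plant to $x_1$.

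**Proposition 1.** *Use the residual predictor with any $\ell\ge1$.*

*(a) If $p_1=p_2=2$ and $\omega_1^{(1)}\le\omega_2^{(1)}$, then $x_k\to0$ for every $x_1$.*

*(b) If $p_1=p_2=2$ and $\omega_1^{(1)}>\omega_2^{(1)}$, then $\|x_k\|\to\infty$ whenever $\gamma_1$ is large enough.*

*(c) If $p_2>p_1$, then $x_k\to0$ for every $x_1$ and every admissible guess.*

*Proof.* Formula (3) gives $u=-\theta\gamma$, where

$$\theta=\frac{\omega_1-\omega_2}{1+\omega_1+\omega_2}\in(-1,1).$$

Both $h_1$ and $h_2$ thus have the sign of $\gamma$, and

$$\gamma_{k+1}=\tfrac23(1+\theta_k)\gamma_k-\tfrac13 .$$

Once $\gamma_k\le0$, all later values are negative. Both weights then tend to zero, so $\theta_k\to0$, $\gamma_k\to-1$ and $x_k\to0$.

While $\gamma_k>0$, both weights follow $\Phi$, and $\theta_k$ does not depend on the size of the state. In cases (a) and (c) this sequence is eventually nonpositive, by monotonicity and by Lemma 3(b) respectively. So $\gamma_k$ cannot stay positive.

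In case (b) the sequence is positive and tends to one. Choose $k_0$ such that it is at least $4/5$ from $k_0$ on. A large enough $\gamma_1$ keeps $\gamma_k\ge2$ up to $k_0$. Afterwards $\gamma_{k+1}\ge\frac65\gamma_k-\frac13$, so $\gamma_k\to\infty$. ∎

At $x_0=0$, the guess $u=0$, $v=(-\epsilon_1,-\epsilon_2)$ with $\epsilon_1,\epsilon_2>0$ has weights $\Psi_2(\epsilon_1),\Psi_2(\epsilon_2)$. Cases (a) and (b) therefore both occur arbitrarily close to the exact solution. The selection can be fast: from weights $(3,2)$ at an infeasible state, successive linear solves give $\theta\approx0.17,\ 0.30,\ 0.54,\ 0.84,\ 0.98,\ 0.9999$.

## VIII. Conclusions

For linear-quadratic MPC at a fixed infeasible state, the convergent runs of the SSPC method relax the constraints by seniority, and every lexicographic solution is an attractor. The FB exponents turn this accidental order into a design parameter. Beyond a nondegenerate facet, the residual term in the predictor decides whether the order survives motion toward the feasible set.

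Three questions remain open here: safeguards that ensure convergence for general data while preserving the order, a remedy for the transient at re-entry, and the classification of limits for nonlinear problems. The effect of regularization, which caps the weights, also deserves study.

## Appendix

**Proof of Lemma 2.** We have $\kappa\in[1/2,1)$ and $1-\rho=1/(1+t^p)$. Concavity gives

$$\kappa(1-\rho)\le1-\rho^\kappa\le1-\rho .$$

The numerator of $\Phi_p$ lies in $[1,2]$, so $1+t^p\le\Phi_p(t)\le4(1+t^p)$.

Using $t\rho'=p\rho(1-\rho)$, we obtain

$$\frac{t\Phi_p'(t)}{\Phi_p(t)}=p\kappa\left[\frac{\rho^\kappa(1-\rho)}{1-\rho^\kappa}-\frac{\rho(1-\rho)^\kappa}{1+(1-\rho)^\kappa}\right].$$

The first fraction in the bracket is at least $\rho$, and the second is at most $\rho/2$. Hence $\Phi_p'>0$ on $(0,\infty)$, and $\Phi_p\ge\Phi_p(0)=2$. As $t\to\infty$ the two fractions tend to $1/\kappa$ and $0$, which gives the limit $p$.

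The claims about $\Psi_p$ follow from $\Psi_p(t)=1/\Phi_p(1/t)$ for $t>0$ and $\Psi_p(0)=0$. ∎
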